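# Feedback Coding with Optimal Memory for Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a fixed-length feedback code needs when its decoder reads the channel outputs once and writes the message bits, in order, to a write-only tape. Consider any discrete memoryless channel, a fixed rate $0<R<C$, and an error probability $\epsilon$ that is bounded away from one and satisfies $\ln(1/\epsilon)=o(n)$. The least decoder memory is $(R/J(R)+o(1))\log_2(n/\epsilon)$ bits, where $J$ is the single-letter red-alert exponent. The coefficient stays bounded as $R$ approaches the capacity. We also give a deterministic, finite-precision form of posterior matching that attains the channel dispersion, for fixed $\epsilon<1/2$, with $O(\log n)$ bits of memory at each end and $O(n\log n)$ word operations. Finally, if the dispersion is positive, a code of this size with $b$ bits of decoder memory and feedback at $F$ prescribed times must have $(F+1)(b+\log^2 n)=\Omega(n)$. On such channels, feedback therefore reduces the memory of dispersion-achieving codes exponentially.

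## I. Introduction

Feedback leaves the capacity of a discrete memoryless channel (DMC) unchanged [1], but it is generally believed to make coding easier. The evidence is a series of simple schemes, among them those of Horstein [2] and of Schalkwijk and Kailath [3], and posterior matching [4]. Li and El Gamal [5] gave a fixed-length variant of posterior matching that achieves the capacity of every DMC in $O(n\log n)$ time and $O(n)$ memory, and asked whether it attains the channel dispersion. Recent work has produced low-complexity variable-length schemes [6] and a characterization of the fixed-length reliability function [7]. Running time, however, does not clearly separate codes with feedback from codes without it, since polar codes also run in $O(n\log n)$ time [8].

In this paper we measure complexity by memory. Our decoder sees each output once and writes the message in order, as in the stream-decodable codes studied for adversarial errors without feedback in [9]. We prove three results.

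(i) At each fixed rate $0<R<C$, the least decoder memory with feedback is $(R/J(R)+o(1))\log_2(n/\epsilon)$ bits, provided that $\epsilon$ is bounded away from one and $\ln(1/\epsilon)=o(n)$. The converse allows arbitrary encoders and time-varying decoders.

(ii) For fixed $\epsilon<1/2$, the channel dispersion is attained with $O(\log n)$ bits of memory and no shared randomness. The scheme is a modification of the one in [5] and has the same order of operation count.

(iii) If the dispersion is positive, a dispersion-achieving code with logarithmic memory needs feedback at $\Omega(n/\log^2 n)$ times when these times are fixed in advance. With no feedback it needs linear memory.

Finite-memory limits are classical in hypothesis testing [10], but we know of no earlier exact memory law for channel coding. The function $J$ is known from unequal error protection [11], [12]. For the binary symmetric channel it is also the "hallucination" bound of Sahai and Draper [13] on streaming with feedback. That bound concerns delay. A memory bound needs a different argument, because a decoder may keep an arbitrary function of its observations and may store information in the times at which it writes. Our achievability proof for (i) combines the code of [12] with the deletion and denial signals of Schalkwijk [14] and Kudryashov [15]. Other borrowed techniques are credited where they are used.

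Section II describes the model and two schemes. Section III states and proves the main results, and Section IV discusses coding complexity. Proofs of the lemmas are in the appendices.

**Remark 1.** Information is in nats and memory is in bits. We write $p_x=p(\cdot|x)$, and $\pi p$ and $I(\pi)$ for the output pmf and mutual information of an input pmf $\pi$. We assume that $C>0$ and that every output letter is reachable. The capacity-achieving output pmf $q$ is then positive, and $D(p_x\|q)\le C$, with equality on the support of every capacity-achieving input. Put
$$\imath(x;y)=\ln\frac{p(y|x)}{q(y)},\qquad V_x=\mathrm{Var}[\imath(x;Y)\mid X=x],\qquad V=\min_{\pi:I(\pi)=C}\sum_x\pi(x)V_x .$$
The letter $K$ denotes a constant that depends only on the channel and may change from line to line.

## II. New Feedback Coding Schemes

A code of length $n$ sends a string $M$ of $k$ independent fair bits, at rate $k\ln2/n$. With feedback, $X_i$ is a function of $(M,Y^{i-1})$.

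**Definition 1.** A decoder with *$b$ bits of memory* has $2^b$ states and a fixed initial state. At time $i$ it uses $i$, its state and $Y_i$ to choose its next state and to append a possibly empty string to a write-only tape. Decoding *succeeds* if the first $k$ bits written are $M$. The probability that it does not is $P_e$.

Our converses put no other restriction on the encoder or decoder. They also cover randomized codes, since the randomness can be fixed by averaging. In our schemes the encoder reads the message once, from left to right, and we count its memory too.

Let $D^*(\nu)=\max_xD(\nu\|p_x)$. Following [12], define the *red-alert exponent*
$$J(R)=\sup\Big\{\sum_s\alpha_sD^*(\pi_sp)\;:\;\sum_s\alpha_sI(\pi_s)\ge R\Big\},\tag{1}$$
where the supremum is over finite mixtures of input pmfs $\pi_s$ with weights $\alpha_s$. If some $p(y|x)$ is zero, then $J=\infty$ on $[0,C]$. Otherwise $J$ is finite, concave and nonincreasing, and hence continuous on $(0,C)$. In that case $J(R)\to D^*(q)>0$ as $R\uparrow C$, because $I(\pi)\to C$ forces $\pi p\to q$.

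### A. The backspace scheme

This scheme uses a block code of constant length with one specially protected word.

**Lemma 1** (inner code). *Let $0<R'<C$ and let $\gamma>0$ be small. For all large $\ell$ there is a block code of length $\ell$ with $2^a$ data words, $a=\lceil\ell(R'-\gamma)/\ln2\rceil$, and one further word, the backspace, with the following properties. Every word is decoded incorrectly with probability at most $\gamma$. The backspace is decoded incorrectly with probability at most $\beta=e^{-\ell(J(R')-\gamma)}\le\gamma$, where $\beta=0$ if $J=\infty$.*

The proof is in Appendix A.

Split the message, followed by zeros, into chunks of $a$ bits. The decoder keeps a buffer of at most $d$ chunks. When it decodes a data word, it appends the chunk to the buffer. If the buffer then has $d+1$ chunks, it writes out the oldest. When it decodes a backspace, it deletes the newest chunk in the buffer, if there is one.

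The encoder follows these decisions through the feedback. If the written chunks followed by the buffered chunks form a prefix of the message, it sends the next chunk. Otherwise it sends a backspace.

### B. Streaming posterior matching

To come within $O(\sqrt n)$ nats of $nC$ we avoid blocks altogether. Let $\pi$ be an extreme point of the polytope of capacity-achieving pmfs at which $\sum_x\pi(x)V_x=V$. Discard the input letters outside its support. The remaining rows $p_x$ are linearly independent, since a linear relation among them would let us perturb $\pi$ in both directions within the polytope.

Partition $[0,1)$ into intervals $\mathcal I_x$ of length $\pi(x)$, and let $x(u)$ be the letter whose interval contains $u$. Define the nondecreasing, piecewise linear maps
$$f_y(u)=\int_0^u\frac{p(y|x(v))}{q(y)}\,dv .$$
Choose $\Lambda\ge2$ so that all their nonzero slopes lie in $[1/\Lambda,\Lambda]$.

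*Ideal posterior matching* [4] starts from a uniform $U_1\in[0,1)$, sends $x(U_j)$, and sets $U_{j+1}=f_{Y_j}(U_j)$. By Bayes' rule the $Y_j$ are i.i.d. with pmf $q$, and the posterior cdf of $U_1$ given $Y^j$ is $f_{Y_j}\circ\cdots\circ f_{Y_1}$.

Our scheme has three integer parameters, each $O(\log n)$:

- a resolution $w=\lceil2\log_2n\rceil$;
- a lag $m$, the least integer with $\zeta^m\le2^{-3w}$, where $\zeta\in(0,1)$ is the constant of Lemma 3 below;
- a precision $h$, the least integer with $\Lambda^{m+1}2^{2-h}\le2^{-3w}$.

The encoder's state is a half-open interval, initially $[0,1)$. At time $i$ it does the following.

1) *Read.* While the interval is longer than $2^{-w}$, read a message bit and keep the left half for 0 or the right half for 1. Call the result $\mathcal J_i=[t_i,t_i+s_i)$.

2) *Send.* If $\mathcal J_i$ lies in a single $\mathcal I_x$ and $s_i\ge2^{-2w}$, send $x$. Otherwise *abort*, and send a fixed letter from then on.

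3) *Update.* Replace $\mathcal J_i$ by $[f_{Y_i}(t_i),f_{Y_i}(t_i+s_i))$. Move each endpoint inward, by at most $2^{1-h}$, to a multiple of $2^{-h}$.

The decoder runs a copy of the encoder $m-1$ steps late and stores the last $m$ outputs. When its copy has to read a bit in step $i$, let $z$ be the midpoint of the current interval. The decoder computes
$$G_i(z)=f_{Y_{i+m-1}}\circ\cdots\circ f_{Y_i}(z)$$
to within $1/4$. It takes the bit to be 0 if the result exceeds $1/2$ and 1 otherwise. It writes this bit and passes it to its copy.

The description of a message by the position and length of an interval comes from [5], and the rounding is in the style of arithmetic coding [16]. The scheme differs from [5] in three ways. Message bits are read only when needed. The decoder never stores a posterior. Linear independence of the rows takes the place of the random cyclic shift.

## III. Analysis of the Memory and the Probability of Error

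Our main result is the following.

**Theorem 1.** *Consider any DMC and any $0<R<C$. Let $\limsup\epsilon_n<1$ and $\ln(1/\epsilon_n)=o(n)$. Let $b_n^*$ be the least decoder memory of a feedback code of length $n$ with rate at least $R$ and $P_e\le\epsilon_n$. Then*
$$\lim_{n\to\infty}\frac{b_n^*}{\log_2(n/\epsilon_n)}=\frac{R}{J(R)} .$$
*The backspace scheme attains this limit with the same asymptotic memory at the encoder. If some $p(y|x)$ is zero, then $b_n^*$ is bounded.*

**Example** (Binary symmetric channel). Let the crossover probability be $0<p<1/2$. As $R\uparrow C$, the coefficient increases to $C/\ln\big(1/(2\sqrt{p(1-p)})\big)$, which is about $0.7205$ for $p=0.1$. On this channel, for fixed $\epsilon$ and large $n$, a decoder with $n^{0.73}$ states suffices at every fixed rate below capacity. This is fewer states than are needed to count the channel uses.

Logarithmic memory is still enough when the gap to capacity is of order $n^{-1/2}$. Let $Q$ be the Gaussian tail function.

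**Theorem 2.** *For any DMC and fixed $\epsilon\in(0,1/2)$, streaming posterior matching gives deterministic feedback codes with $P_e\le\epsilon$ and*
$$k\ln2\ge nC-\sqrt{nV}\,Q^{-1}(\epsilon)-o(\sqrt n).\tag{2}$$
*The encoder and decoder use $O(\log n)$ bits of memory and $O(n\log n)$ arithmetic operations on words of $O(\log n)$ bits.*

For $V>0$, the right side of (2) is the best possible without feedback [17]. It is also the best possible with feedback when all capacity-achieving inputs give the same variance [18].

We say that a code has *$F$ feedback times* if its encoder learns the past outputs only at $F$ times fixed in advance. It may learn all of them at each such time.

**Theorem 3.** *Let $V>0$. Any sequence of codes with $k\ln2\ge nC-O(\sqrt n)$, $\limsup P_e<1$, decoder memory $b$ and $F$ feedback times satisfies*
$$(F+1)(b+\ln^2n)=\Omega(n).$$

**Corollary 1.** *Let all $p(y|x)$ be positive and fix $\epsilon\in(0,1/2)$. The least decoder memory of codes that satisfy (2) with $P_e\le\epsilon$ is $\Theta(\log n)$ with feedback and $\Theta(n)$ without it.*

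Here $V>0$, since $V=0$ would give $p(y|x)=e^Cq(y)$ for some $x$ and all $y$. The bounds with feedback follow from Theorems 1 and 2. Without feedback, use Theorem 3 and a decoder that stores $Y^n$.

### A. Proof of Theorem 1

Write $\lambda_n=\ln(n/\epsilon_n)$, so that $\lambda_n\to\infty$ and $\lambda_n=o(n)$.

*Achievability.* Take $R'\in(R,C)$ and $\gamma$ with $(1-3\gamma)(R'-\gamma)>R$. Consider the written chunks followed by the buffered chunks. Let $c$ be the length of the longest correct prefix of this string, and let $e$ be the number of chunks after that prefix.

A wrong chunk is first written only when $e$ reaches $d+1$. While $1\le e\le d$, each block increases $e$ by one with probability at most $\beta$, and otherwise decreases it by one. By the gambler's ruin bound, a wrong chunk is ever written with probability at most $n(\beta/(1-\beta))^d$. This is at most $\epsilon_n/2$ for
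$$d=\Big\lceil\frac{\lambda_n+\ln2}{\ln((1-\beta)/\beta)}\Big\rceil .$$
If $\beta=0$, take $d=1$.

Until a wrong chunk is written, each block increases $c-e$ by one with conditional probability at least $1-\gamma$, and never decreases it by more than one. By Azuma's inequality, the probability that no wrong chunk is written and $c<(1-3\gamma)n/\ell$ at the end is $e^{-\Omega(n)}\le\epsilon_n/2$. Outside these two events, at least $(1-3\gamma)n/\ell-d$ correct chunks are written. They contain at least $\lceil nR/\ln2\rceil$ bits for large $n$.

The decoder stores the buffer, its length and one block of outputs. The encoder stores the buffer length, $e$, one block of outputs, and the at most $d+1$ chunks that it has read and the decoder has not written. Each uses $da+O(\ln d)+O(\ell)$ bits, which is bounded if $J=\infty$. Otherwise, divide by $\log_2(n/\epsilon_n)$ and let $n\to\infty$, $\ell\to\infty$, $\gamma\to0$ and $R'\downarrow R$, in this order. The limit is at most $R/J(R)$.

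*Converse.* We may assume that all $p(y|x)$ are positive and that $b=O(\lambda_n)$. The idea is to cut the message into segments slightly longer than the memory. While a segment is being written, the channel may imitate the code's own output statistics regardless of its input. The decoder then writes a wrong segment, and the total cost of these imitations is at most about $nJ(R)$.

Let $\theta>0$ be a constant lower bound on the success probability. Note that $k=O(n)$, since $2^k\theta\le|\mathcal Y|^n$. As in change-of-measure strong converses [19], let $\mathbb P'$ be the law of $(M,Y^n)$ conditioned on success. Primes refer to this law. We have $\mathbb P'\le\mathbb P/\theta$.

Fix $\alpha>0$. Put $a=b+\lceil\alpha\lambda_n\rceil$ and $r=\lfloor k/a\rfloor$, and let $B_j$, $j\le r$, be the $j$th segment of $a$ message bits. Let $\tau_j$ be the first time at which at least $ja$ bits have been written, or $n$ if there is none. Set $\tau_0=0$ and $\tau_{r+1}=n$, and call $(\tau_{j-1},\tau_j]$ *window $j$*.

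Let $Z_j$ consist of $\tau_j$, the number $\nu_j$ of bits written before time $\tau_j$, the state just before time $\tau_j$, and $Y_{\tau_j}$. Let $Z_0$ be constant. Then $Z_{j-1}$ and the subsequent outputs determine both the end of window $j$ and the $j$th segment written.

*Step 1: most segments cannot be guessed.* Let $g_j$ be the largest $\mathbb P'$-probability of guessing $B_j$ from $Z_{j-1}$. The record $T=(\tau_j,\nu_j)_{j\le r}$ consists of two nondecreasing sequences of $r$ integers of size $O(n)$. Counting such sequences gives $H'(T)=O(r\ln a)$. Therefore
$$\sum_jH'(B_j|T)\ge ra\ln2-\ln(1/\theta)-O(r\ln a).$$
Given $T$, the best guess lies in a list of size $2^b|\mathcal Y|$. By Fano's inequality for lists,
$$H'(B_j|T)\le\ln2+a\ln2-g_j\big((a-b)\ln2-\ln|\mathcal Y|\big).$$
Since $a-b\ge\alpha\lambda_n$ and $\ln a=o(\lambda_n)$, it follows that
$$\sum_{j\le r}g_j=o(r).\tag{3}$$

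*Step 2: the total cost of imitation.* For $t$ in window $j$, let $\Gamma_t$ consist of $j$, $Z_{j-1}$ and the outputs in window $j$ before time $t$. This is a function of $Y^{t-1}$. Under $\mathbb P'$, let $\pi_t$ and $q_t$ be the conditional pmfs of $X_t$ and $Y_t$ given $\Gamma_t$. Let $\mu_t$ be the conditional pmf of $Y_t$ given $(M,Y^{t-1})$.

By the chain rule, $\sum_t\mathbb E'D(\mu_t\|p_{X_t})\le\ln(1/\theta)$. Pinsker's inequality and convexity give
$$\sum_t\mathbb E'\|q_t-\pi_tp\|_1\le\sum_t\mathbb E'\|\mu_t-p_{X_t}\|_1=o(n).$$
Under $\mathbb P'$ the outputs determine $M$. Using the uniform continuity of entropy,
$$nR-\ln\frac1\theta\le I'(M;Y^n)\le\sum_t\mathbb E'[H(q_t)-H(\mu_t)]=\sum_t\mathbb E'I(\pi_t)+o(n).$$
The pmfs $\pi_t$ thus form a mixture that is admissible in (1) at rate $R-o(1)$. Since $D^*$ is uniformly continuous and $J$ is continuous at $R$,
$$\sum_t\mathbb E'D^*(q_t)\le n(J(R)+o(1)).\tag{4}$$

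*Step 3: imitation causes errors.* For $j\le r$, define a law $\mathbb P_j$ of $(M,Y^{\tau_j})$ as follows. Draw $(M,Y^{\tau_{j-1}})$ from $\mathbb P'$. Then draw each output in window $j$ from $q_t$, ignoring the channel input.

Under $\mathbb P_j$, the pair formed by $Z_{j-1}$ and the outputs in window $j$ has the same law as under $\mathbb P'$. Also, these outputs are conditionally independent of $M$ given $Z_{j-1}$. The first property and the chain rule give
$$D(\mathbb P_j\|\mathbb P)\le\ln\frac1\theta+\mathbb E'\sum_{t\in\text{window }j}D^*(q_t).\tag{5}$$

Let $\mathcal E_j$ be the event that the first $j-1$ segments are written correctly and the $j$th is written incorrectly. The two properties give $\mathbb P_j(\mathcal E_j)\ge1-g_j$. The events $\mathcal E_j$ are disjoint, so $\sum_j\mathbb P(\mathcal E_j)\le\epsilon_n$. By data processing, the log-sum inequality and (3),
$$\sum_jD(\mathbb P_j\|\mathbb P)\ge\sum_j\mathbb P_j(\mathcal E_j)\ln\frac{\mathbb P_j(\mathcal E_j)}{\mathbb P(\mathcal E_j)}-r\ge(1-o(1))\,r\ln\frac r{\epsilon_n}.$$
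Now $\ln(r/\epsilon_n)=(1-o(1))\lambda_n$. Comparing with (4) and (5), we get $r\lambda_n\le(1+o(1))\,nJ(R)$. Since $r\ge(1-o(1))\,nR/(a\ln2)$,
$$b+\lceil\alpha\lambda_n\rceil\ge(1-o(1))\frac R{J(R)}\log_2\frac n{\epsilon_n}.$$
Letting $\alpha\to0$ completes the proof. ∎

### B. Proof of Theorem 2

We show that rounding at most doubles the probabilities of the ideal scheme, and that $m$ outputs locate the encoder's interval. The decoder then keeps pace with the accumulated information density.

For the analysis, follow $M$ by an infinite string of fair bits. This padding is removed in Section IV. We use the following notation:

- $\mathcal A_i$ is the event that there is no abort before time $i$;
- $N_i$ is the number of bits read up to and including time $i$;
- $S_i=\sum_{j\le i}\imath(X_j;Y_j)$;
- $W_i=t_i+s_i\Theta_i$, where $\Theta_i\in[0,1)$ has the unread bits as its binary expansion.

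Given the bits read and $Y^{i-1}$, the point $W_i$ is uniform on $\mathcal J_i$.

**Lemma 2** (density bound). *Let $j\le i\le n+1$. On $\mathcal A_i$,*
$$s_i\ge\tfrac12\,2^{-N_i}e^{S_{i-1}},\qquad s_i\ge\tfrac12\,s_j\,2^{-(N_i-N_j)}e^{S_{i-1}-S_{j-1}}.$$
*Moreover, for every Borel set $E\subseteq[0,1)$ with measure $|E|$,*
$$\mathbb P\{\mathcal A_i,\ Y^{i-1}=y^{i-1},\ W_i\in E\}\le2|E|\prod_{l<i}q(y_l).$$

**Lemma 3** (look-ahead). *There is a constant $\zeta\in(0,1)$ such that the following holds in ideal posterior matching, with probability at least $1-2^{2w+1}\zeta^m$. The map $G=f_{Y_m}\circ\cdots\circ f_{Y_1}$ satisfies $G(z)>3/4$ for all $z\ge U_1+2^{-2w}$, and $G(z)<1/4$ for all $z\le U_1-2^{-2w}$.*

**Lemma 4** (tracking). *With probability at least $1-Kn2^{-w}$, the encoder never aborts and the decoder writes exactly the first $N_{n-m+1}$ bits.*

These lemmas are proved in Appendices B, C and D.

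Since $s_i\le2^{-w}$, Lemma 2 gives $N_i\ln2\ge S_{i-1}$ on $\mathcal A_i$. By Lemma 4,
$$P_e\le\mathbb P\{S_{n-m}<k\ln2\}+Kn2^{-w}.\tag{6}$$

Every letter sent has $D(p_x\|q)=C$. Hence $S_i-iC$ is a martingale with bounded increments and conditional variances $V_{X_i}$. By linear independence there is a function $v$ with $\sum_yp(y|x)v(y)=V_x$ for every letter used. It satisfies $\sum_yq(y)v(y)=V$.

The sum $\sum_i(v(Y_i)-V_{X_i})$ is also a martingale with bounded increments. On $\mathcal A_{n+1}$, whose probability tends to one, the law of $Y^n$ is at most twice that of an i.i.d. $q$ sequence. Therefore $n^{-1}\sum_iv(Y_i)$, and with it $n^{-1}\sum_iV_{X_i}$, tends to $V$ in probability.

The martingale central limit theorem [20] says that bounded increments and this convergence of conditional variances imply asymptotic normality. As $m=O(\log n)$, we obtain that $(S_{n-m}-nC)/\sqrt n$ converges in law to $\mathcal N(0,V)$. Together with (6), this gives (2). The complexity claims are verified in Section IV. ∎

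### C. Proof of Theorem 3

A decoder with small memory must decode most of what it receives almost at once. The next lemma shows that, without feedback, this reduces the *total* information received, including the part that is not yet decoded.

**Lemma 5** (loss in a window). *Let $V>0$. There are $\kappa\in(0,C)$ and $\delta\in(0,1)$ such that the following holds for all large $L$. Let $(B,Z,X^L)$ be finite random variables, and let $Y^L$ be the channel output for the input $X^L$, without feedback. Suppose that $H(B|Z)\ge L(C-\kappa)$. Suppose also that some function of $(Z,Y^L)$ equals $B$ with probability at least $1-\delta$ given each value of $(B,Z,X^L)$. Then*
$$I(X^L;Y^L|Z)\le LC-\sqrt L .$$

The proof is in Appendix E.

Suppose the theorem fails. Along a subsequence we can choose $L$ with $b+\ln^2n=o(L)$ and $(F+1)L=o(n)$. Cut time into $r=\lceil n/L\rceil$ windows of length $L$, the last possibly shorter. Call a window *free* if it has length $L$ and contains no feedback time. All but $o(r)$ windows are free.

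Let $\mathbf X_j$ and $\mathbf Y_j$ be the inputs and outputs in window $j$, and let $\mathcal F_j$ be generated by $(M,\mathbf Y_1,\dots,\mathbf Y_j)$. Let $Z_j$ be the decoder's state together with its written string after window $j$. We may assume that writing stops after $k$ bits, and as before $k=O(n)$. A statement holds *on success* if the probability that decoding succeeds and the statement fails tends to zero.

*Step 1: most windows are reliable.* Fix $\gamma>0$. We first bound the probability that a given window writes at least $L(C+2\gamma)/\ln2$ bits, all of them correct.

By Azuma's inequality, the sum of $\imath(X_i;Y_i)$ over the window exceeds $L(C+\gamma)$ with probability $e^{-\Omega(L)}$. Outside this event we can replace the window's outputs by an i.i.d. $q$ sequence independent of $M$, at the cost of a factor $e^{L(C+\gamma)}$. There are at most $2^b(k+1)$ choices of starting state and tape position. For each, the bits written then match $M$ with probability at most $e^{-L(C+2\gamma)}$. The total probability is at most $e^{-\Omega(L)}+2^b(k+1)e^{-\gamma L}=o(1/n)$.

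Put $\ell=\lceil L(C-\kappa/2)/\ln2\rceil$. Let $\mathcal G_j$ be the event that at least $\ell$ bits are written in window $j$ and that everything written so far is correct. On success, no window writes more than $L(C+2\gamma)/\ln2$ bits, while $k\ln2\ge rL(C-o(1))$. As $\gamma$ is arbitrary, all but $o(r)$ of the events $\mathcal G_j$ occur on success.

Let $e_j=\mathbb P(\mathcal G_j^c|\mathcal F_{j-1})$. The martingale $\sum_j(\mathbf 1_{\mathcal G_j^c}-e_j)$ has variance at most $r$, so $\sum_je_j=o(r)$ on success. Call a free window *reliable* if $e_j\le\delta$. On success, at least $r/2$ windows are reliable.

*Step 2: reliable windows lose information.* In a free window, $\mathbf X_j$ is $\mathcal F_{j-1}$-measurable. So is
$$d_j=D\big(p(\cdot|\mathbf X_j)\,\big\|\,P_{\mathbf Y_j|Z_{j-1}}\big).$$
Let $\mathcal E\in\mathcal F_{j-1}$ have probability at least $n^{-2}$. The bound $P(\mathbf y|z)\ge P(\mathcal E|z)P(\mathbf y|z,\mathcal E)$ and Jensen's inequality give
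$$\mathbb E[d_j|\mathcal E]\le I(\mathbf X_j;\mathbf Y_j|Z_{j-1},\mathcal E)+2\ln n.\tag{7}$$
Here the mutual information is computed under the law conditioned on $\mathcal E$. It is at most $LC$. Hence the event $\{d_j>LC+2\ln n\}$ has probability less than $n^{-2}$.

Next let $\mathcal E$ be the event that window $j$ is reliable and $d_j>LC-\sqrt L+2\ln n$. Suppose that $\mathbb P(\mathcal E)\ge n^{-2}$. On $\mathcal E$ the string written before the window is a prefix of $M$. Let $B$ be the next $\ell$ message bits.

We have $H(M|\mathcal E)\ge k\ln2-2\ln n$. On the other hand, $M$ can be described by the state, the tape position, the $k-\ell$ bits outside $B$, and $B$ itself. Therefore
$$H(B|Z_{j-1},\mathcal E)\ge\ell\ln2-\ln\big(2^b(k+1)n^2\big)\ge L(C-\kappa).$$
Lemma 5 now applies under the conditional law, and with (7) it contradicts the definition of $\mathcal E$. So $\mathbb P(\mathcal E)<n^{-2}$. With probability tending to one, every free window therefore satisfies
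$$d_j\le LC+2\ln n-\sqrt L\cdot\mathbf 1\{\text{window }j\text{ is reliable}\}.\tag{8}$$

*Step 3: the losses add up.* Define a pmf $\bar P$ on $\mathcal Y^n$ by using $P_{\mathbf Y_j|Z_{j-1}}$ in free windows and i.i.d. $q$ in the others. Let $\Sigma=\ln(P(Y^n|M)/\bar P(Y^n))$. Since each output sequence is decoded to at most one message,
$$\mathbb P\{\text{success},\ \Sigma\le k\ln2-\ln n\}\le1/n.\tag{9}$$

The conditional mean of the contribution to $\Sigma$ is $d_j$ for a free window, and at most $C$ for each letter elsewhere. By Lemma 6(a) in Appendix E, the remaining martingale has variance $O(n)$. It is therefore $o(\sqrt{rn})$ in probability. By (8) and Step 1, on success
$$\Sigma\le nC-\tfrac12r\sqrt L+2r\ln n+o(\sqrt{rn})\le nC-\tfrac14\sqrt{rn}.$$
Since $r\to\infty$ and $k\ln2\ge nC-O(\sqrt n)$, (9) shows that the success probability tends to zero. This is a contradiction. ∎

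## IV. Coding Complexity

We now verify the remaining claims of Theorem 2.

The endpoints of $\mathcal J_i$ are multiples of $2^{-h-w}$. The decoder stores one such interval and $m$ outputs. All comparisons and roundings need only $O(w)$ digits of the channel constants. Evaluating each $f_y$ to within $2^{1-h}$ gives $G_i(z)$ to within $2^{1-h}\Lambda^m<1/4$. Both ends thus use $O(\log n)$ bits, including scratch space.

After the first step, at most $\lceil\log_2\Lambda\rceil$ bits are read per step. Each bit costs the decoder $O(m)$ arithmetic operations, for a total of $O(n\log n)$.

By averaging, the padding can be replaced by a fixed string without increasing $P_e$. If decoding succeeds, the $k$th bit is written $m-1$ steps after it is read. Only the first $O(w)$ padding bits are read by then, so only these need to be stored.

Interleaving shows that Theorem 3 is tight up to logarithmic factors for $\sqrt n\ln^2n\le F\le n$. Run $T=\lceil n/F\rceil$ copies of the scheme in rotation, with feedback after each round and with $w$ unchanged. All copies read from the one message, and the decoder reproduces their reads in the same order. Every bit read is a fresh fair bit, so Lemmas 2–4 and the convergence of the conditional variances apply to each copy. Summing over the copies gives (6) with $m$ replaced by $O(mT)=o(\sqrt n)$. Hence (2) holds with memory $O((n/F)\log n)$.

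## V. Conclusion

For one-pass decoders that write in order, we found the exact first-order memory of feedback codes at every fixed positive rate below capacity, for subexponential error probabilities. We also showed that logarithmic memory attains the channel dispersion and that, when the dispersion is positive, it does so only with frequent feedback.

Two questions remain open. In the dispersion regime we determined only the order of the memory. For channels with positive transition probabilities, the coefficient of $\log_2n$ is at least $C/D^*(q)$, and we do not know its value. We also have not treated exponentially small error probabilities, for which the memory can be linear in $n$.

## Appendix A: Proof of Lemma 1 (Inner Code)

Suppose that $J$ is finite. Choose a mixture with $\sum_s\alpha_sI(\pi_s)\ge R'$, and letters $x_s$, such that
$$\sum_s\alpha_sD(\pi_sp\|p_{x_s})\ge J(R')-\gamma/2 .$$
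Divide the block into parts of length $\alpha_s\ell+O(1)$. In part $s$, the backspace repeats $x_s$, and the data words are drawn i.i.d. from $\pi_s$.

The decoder declares a backspace unless, in every part $s$, the empirical output pmf is within $\xi$ of $\pi_sp$ in each coordinate. Otherwise it chooses the most likely data word. For any $\xi>0$, the random coding theorem, the law of large numbers and expurgation give the bound for the data words. For small $\xi$, Sanov's theorem and continuity give the bound for the backspace.

If $p(y|x)=0$ for some $x$ and $y$, use a single part, a capacity-achieving input, the backspace $x\cdots x$, and $\xi<q(y)$. The backspace is then never missed. ∎

## Appendix B: Proof of Lemma 2 (Density Bound)

Before an abort, $f_{Y_l}$ multiplies the length of $\mathcal J_l$ by $e^{\imath(X_l;Y_l)}$. The resulting length is at least $2^{-2w}/\Lambda$. Rounding removes at most $2^{2-h}$ from it, which is a fraction at most $2^{-w-1}$. Since $n\le2^w$, all the roundings together cost a factor of at most two. Each bit read halves the length. This proves the first two inequalities.

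Fix $y^{i-1}$. Consider the strings $u$ that, with positive probability, are exactly the bits read through time $i$ on $\mathcal A_i\cap\{Y^{i-1}=y^{i-1}\}$. Their intervals $\mathcal J_i(u)$ are pairwise disjoint. This follows by induction, since halving splits an interval, $f_y$ is nondecreasing, and rounding is inward. By the first inequality, the probability of $(u,y^{i-1})$ is
$$2^{-|u|}\prod_{l<i}p(y_l|x_l)\le2\,|\mathcal J_i(u)|\prod_{l<i}q(y_l).$$
Given $(u,y^{i-1})$, the point $W_i$ is uniform on $\mathcal J_i(u)$. Summing over $u$ proves the last claim. ∎

## Appendix C: Proof of Lemma 3 (Look-Ahead)

The argument is in the spirit of the analysis of probabilistic bisection in [21]. For $z\in(0,1)$ and uniform $U$, let $\pi_z^-$ and $\pi_z^+$ be the pmfs of $x(U)$ given $U<z$ and given $U\ge z$.

Let $x_1$ be the letter of the leftmost interval. Then $\pi(x_1)<1$, because $C>0$. A direct calculation gives
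$$\pi_z^-(x_1)-\pi_z^+(x_1)\ge\min\{\pi(x_1),\,1-\pi(x_1)\}.$$
By linear independence, the distance between $\pi_z^-p$ and $\pi_z^+p$ is bounded below uniformly in $z$. Their Bhattacharyya coefficient is therefore at most some $\zeta\in(0,1)$. We have $q(y)f_y(z)=z\,(\pi_z^-p)(y)$ and $q(y)(1-f_y(z))=(1-z)(\pi_z^+p)(y)$. Hence
$$\sum_yq(y)\sqrt{f_y(z)(1-f_y(z))}\le\zeta\sqrt{z(1-z)} .$$
Iterating gives $\mathbb E\sqrt{G(z)(1-G(z))}\le\zeta^m/2$. Since $G(z)=\mathbb P\{U_1<z|Y^m\}$,
$$\mathbb P\{U_1<z,\ G(z)\le3/4\}=\mathbb E\big[G(z)\mathbf 1\{G(z)\le3/4\}\big]\le\tfrac{\sqrt3}2\zeta^m .$$
The same bound holds for $\mathbb P\{U_1\ge z,\ G(z)\ge1/4\}$. A union bound over the multiples of $2^{-2w}$ in $(0,1)$ and the monotonicity of $G$ complete the proof. ∎

## Appendix D: Proof of Lemma 4 (Tracking)

For each $i\le n$, consider the following events within $\mathcal A_i$.

1) *$W_i$ is within $2^{-w}$ of an endpoint of some $\mathcal I_x$.* By Lemma 2 this has probability at most $K2^{-w}$.

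2) *A bit is read at time $i$, and $W_i$ is within $2^{-2w}$ of an endpoint of $\mathcal J_i$.* In this case $s_i>2^{-w-1}$, so the probability is at most $4\cdot2^{-w}$.

3) *$s_i<2^{-2w}$.* Let $j\le i$ be the last time at which a bit was read. By Lemma 2, $e^{-(S_{i-1}-S_{j-1})}>2^{w-2}$. For fixed $j$, the left side is a nonnegative supermartingale in $i$ that starts at one. By the maximal inequality and a union bound over $j$, this event occurs for some $i$ with probability at most $4n2^{-w}$.

Let $\mathcal H$ be the event that none of these occurs. Then $\mathbb P(\mathcal H^c)\le Kn2^{-w}$, and on $\mathcal H$ there is no abort.

Fix $i\le n-m+1$. Put $U_i=W_i$ and $U_{j+1}=f_{Y_j}(U_j)$ for $j\ge i$. Reading does not move the encoder's point, and $f_{Y_j}$ is affine on $\mathcal J_j$. So on $\mathcal H$ we have $|W_{j+1}-f_{Y_j}(W_j)|\le2^{1-h}$. Thus, for $i\le j<i+m$,
$$|W_j-U_j|\le2^{1-h}\Lambda^m\le2^{-w}.$$
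Since the first event does not occur, $X_j=x(U_j)$ for these $j$.

Condition on all the message and padding bits and on $Y^{i-1}$. The probability that $\mathcal H$ holds and the next $m$ outputs take given values is then at most the probability of those values in the ideal scheme started from $W_i$. By Lemma 2, the density of $W_i$ on $\mathcal A_i$ is at most two. By Lemma 3, the probability that $\mathcal H$ holds and its conclusion fails for $(G_i,W_i)$ is at most $2^{2w+2}\zeta^m\le4\cdot2^{-w}$.

Take a union bound over $i$, and consider the remaining event. Every midpoint $z$ used at time $i$ lies outside the interior of $\mathcal J_i$, so $|z-W_i|>2^{-2w}$. The corresponding bit is 0 exactly when $W_i<z$. The decoder therefore determines it correctly, and by induction its copy agrees with the encoder throughout. ∎

## Appendix E: Proof of Lemma 5 (Loss in a Window)

We begin with three estimates. Part (c) is a sharp Fano inequality of the kind proved in [22], [23], and we follow the variance method of [22]. Write $X$ and $Y$ for $X^L$ and $Y^L$, and $Y_{-l}$ for $Y$ without its $l$th letter.

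**Lemma 6.** *Let $(B,Z,X)$ be finite random variables, and let $Y$ be the output of any DMC with input $X$, without feedback. Put*
$$\jmath_Z=\ln\frac{p(Y|X)}{P(Y|Z)},\qquad\xi_l=\ln\frac{p(Y_l|X_l)}{P(Y_l|Z,Y_{-l})}.$$
*The following hold with $K$ depending only on the alphabets.*

*(a) $\mathbb E\,\mathrm{Var}(\jmath_Z|Z,X)\le KL$.*

*(b) $\sum_l\mathbb E|\xi_l|\le K\sqrt{L\,I(X;Y|Z)}$.*

*(c) If some $g(Z,Y)$ equals $B$ with probability at least $1/2$ given each value of $(B,Z,X)$, then $H(B|Z,Y)\le K\sqrt L$.*

*Proof.* The difference $\jmath_Z-\xi_l$ does not depend on $Y_l$. The Efron–Stein inequality therefore bounds the left side of (a) by $\sum_l\mathbb E\xi_l^2$. Each term is bounded, because $u\ln^2u$ is bounded on $[0,1]$.

For (b), let
$$I_l=\mathbb E\xi_l=H(Y_l|Z,Y_{-l})-H(Y_l|X_l).$$
The chain rule gives $\sum_lI_l\le I(X;Y|Z)$. The mean of the negative part of a log-likelihood ratio is at most the total variation distance. Pinsker's inequality then gives $\mathbb E|\xi_l|\le I_l+\sqrt{2I_l}\le K\sqrt{I_l}$. Apply the Cauchy–Schwarz inequality.

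For (c), let
$$A=-\ln P(B|Z,Y)=-\ln P(B|Z)+\jmath_{(B,Z)}-\jmath_Z,$$
and let $\bar A=\mathbb E[A|B,Z,X]\ge0$. By (a), $\mathbb E|A-\bar A|\le K\sqrt L$. Also $\mathbb E[A\mathbf 1\{g=B\}]\le\max_{u}u\ln(1/u)<1$. Hence
$$\tfrac12H(B|Z,Y)\le\mathbb E[\bar A\,\mathbf 1\{g=B\}]\le1+K\sqrt L.\qquad∎$$

To prove Lemma 5, we make the channel slightly worse. Its capacity falls, but $B$ remains decodable and the undecoded information hardly changes.

For $p(y|x)>0$ let $\sigma(x,y)=\imath(x;y)-D(p_x\|q)$. For small $\eta\ge0$ define
$$p_\eta(y|x)=p(y|x)\,(1-\eta\,\sigma(x,y)),$$
keeping the zero entries. Keep the law of $(B,Z,X)$ fixed, and use the subscript $\eta$ for quantities under $p_\eta$.

*The capacity falls.* The second derivative of $I_\eta(\pi)$ in $\eta$ is a difference of two Fisher informations, and is bounded uniformly in $\pi$. The first derivative at $\eta=0$ is
$$-\sum_{x,y}\pi(x)p(y|x)\,\sigma(x,y)\ln\frac{p(y|x)}{(\pi p)(y)} .$$
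This is continuous in $\pi$, and equals $-\sum_x\pi(x)V_x\le-V$ when $\pi$ achieves the capacity. Outside any neighborhood of those inputs, $I(\pi)$ is bounded away from $C$. Therefore, for small $\eta$,
$$C_\eta\le C-\eta V/2.\tag{10}$$

*$B$ remains decodable.* Let $\bar V=\max_xV_x$. For a constant $\rho$ chosen below, set $\eta=\rho/\sqrt L$ and $\delta=e^{-\rho^2\bar V}/4$. By the Cauchy–Schwarz inequality, each conditional error probability under $p_\eta$ is at most $\sqrt{\delta(1+\eta^2\bar V)^L}\le1/2$. Lemma 6(c) thus applies under both $p$ and $p_\eta$.

*The undecoded information hardly changes.* Put $T(u)=I_u(X;Y|B,Z)$. For large $L$,
$$T(0)\le LC-H(B|Z)+K\sqrt L\le2\kappa L .$$
We differentiate one coordinate at a time, as in the generalized area theorem [24]. The score $\psi_l=\partial_u\ln p_u(Y_l|X_l)$ is bounded and has mean zero given $(B,Z,X,Y_{-l})$. Hence
$$T'(u)=\sum_l\mathbb E_u[\psi_l\,\jmath_{(B,Z)}]=\sum_l\mathbb E_u[\psi_l\,\xi_l],$$
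where $\jmath$ and $\xi_l$ are defined for $p_u$ with the side information $(B,Z)$. Lemma 6(b) gives $|T'(u)|\le K\sqrt{L\,T(u)}$. If $T(\eta)<T(0)$, integrate this bound from the last $u\le\eta$ at which $T(u)=T(0)$. In either case,
$$T(0)\le T(\eta)+K\eta L\sqrt\kappa .$$

Combining these facts with (10),
$$\begin{aligned}
I(X;Y|Z)&\le H(B|Z)+T(0)\\
&\le I_\eta(B;Y|Z)+K\sqrt L+T(\eta)+K\rho\sqrt{\kappa L}\\
&=I_\eta(X;Y|Z)+K\sqrt L+K\rho\sqrt{\kappa L}\\
&\le LC-\big(\rho V/2-K-K\rho\sqrt\kappa\big)\sqrt L .
\end{aligned}$$
Here $K$ does not depend on $\rho$ or $\kappa$. Choose $\kappa\in(0,C)$ with $K\sqrt\kappa\le V/4$, and then $\rho$ with $\rho V/4\ge K+1$. ∎
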